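\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cn}{\mathcal N}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\providecommand{\refcite}[1]{\cite{#1}}

\title{Efficient inference for the diffusivities and the jump exponent of a non-diagonalizable SPDE model of an ecological niche}
\author{Claude}
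\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider a stochastic partial differential equation (SPDE) for a population that disperses according to $-\theta\Delta+\beta(-\Delta)^s$ in a bounded niche. We estimate $\theta$, $\beta$ and the exponent $s$ from $N$ Fourier modes observed on $[0,T]$. The fractional Laplacian may be the integral one, with a nonlocal Neumann condition, so the observed modes are coupled to infinitely many hidden ones. We compute their exact likelihood. We prove that its maximizer is strongly consistent, jointly asymptotically normal with an explicit covariance, and locally asymptotically minimax, as $N\to\infty$ and with no restriction on the growth of $T$. This extends a theorem of Baltazar-Larios, Delgado-Vences and Peralta for the diagonal model with known $s$, and corrects the rate stated there for $\beta$.
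\end{abstract}

\section{Introduction}

Many animals alternate short erratic displacements with occasional long relocations, which are often described by L\'evy flights (Ref.~\refcite{rey}). In Ref.~\refcite{DV}, Dipierro and Valdinoci derive from this picture an equation for a population in a bounded niche. It is driven by $-\theta\Delta+\beta(-\Delta)^s$, where $(-\Delta)^s$ is the integral fractional Laplacian with a nonlocal Neumann condition. The coefficients $\theta$ and $\beta$ are the intensities of the two kinds of movement, and $s\in(0,1)$ determines the tail of the jump length.

In Ref.~\refcite{BDP}, Baltazar-Larios, Delgado-Vences and Peralta add a random forcing and estimate $\theta$ and $\beta$ from the first $N$ Fourier modes on $[0,T]$. They make two simplifications. The exponent is known and equal to $1/2$, and the integral operator is replaced by a spectral power of the Neumann Laplacian, so that the modes are independent Ornstein--Uhlenbeck (OU) processes. Their main results state that the maximum likelihood estimators (MLEs) are consistent as $N,T\to\infty$, and that each is asymptotically normal at the rate $\sqrt T N^{1/d+1/2}$. They leave other definitions of the fractional Laplacian as an open problem.

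We remove both simplifications and keep the same observations. Let $\lambda_N$ be the $N$th positive Neumann eigenvalue, and put
\begin{equation}\label{rate}
r_s=\big(TN\lambda_N^{2s-1}\big)^{1/2},\qquad 0<s\le1 .
\end{equation}
Our main result, Theorem \ref{theo:CL}, gives the joint Gaussian limit of the exact MLE of $(\theta,\beta,s)$. If $s_0$ is the true exponent, the three components converge at the rates
\[
r_1,\qquad r_{s_0}/\log\lambda_N,\qquad r_{s_0}.
\]
No estimator based on the same data does better in the local minimax sense, even in the constant. The limit is the same for the spectral operator, the regional operator and the operator of Ref.~\refcite{DV}. The horizon $T$ may stay fixed or grow arbitrarily fast. For the two integral operators we need a noise that is white or mildly colored in space; with such a noise, every $d\ge2$ and every $s\in(0,1)$ are covered.

When $s_0$ is known, the logarithm disappears. For $s_0=1/2$ the optimal rate for $\beta$ is then $\sqrt{TN}$, so the rate stated for this parameter in Theorem 6.1 of Ref.~\refcite{BDP} cannot hold.

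The plan is the following. Section \ref{sec:bib} reviews related work and Section \ref{sec:model} presents the model. The likelihood and the Fisher information are computed in Section \ref{sec:stat}. Section \ref{sec:con} proves consistency, and Section \ref{sec:norm} proves normality and efficiency. Section \ref{sec:gal} shows that simply discarding the hidden modes can fail. We conclude in Section \ref{sec:end}. Standard tools and the verification of our hypotheses are placed in two appendices.

\section{Bibliographical comments}\label{sec:bib}

The spectral approach was developed in Ref.~\refcite{HR}, and extended to several parameters in Ref.~\refcite{Hue}; see Ref.~\refcite{Cia} for a survey. For fixed $T$, these works already show that coefficients of operators of different orders are estimated at different rates. The joint limit $N,T\to\infty$ is treated in Refs.~\refcite{CDK} and \refcite{DA}, for diagonal equations with one parameter.

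The closest results for non-commuting operators are those of Refs.~\refcite{LR} and \refcite{Lot}, with one and two parameters respectively. There the equation is posed on a smooth compact manifold, $T$ is fixed, the drift is linear in the parameters, and explicit projection estimators take the place of the MLE. In Ref.~\refcite{PS}, the authors estimate the leading coefficient from $N$ modes by evaluating the lower-order term at the truncated solution. For a term of order $2s$, their sufficient condition for asymptotic normality reads $d+4s<2$, whereas we work with $d+4s>2$. The recent Ref.~\refcite{DR} uses the Galerkin likelihood as a quasi-likelihood, under closure conditions. In Ref.~\refcite{DP}, the dense matrices produced by the integral fractional Laplacian are identified as an obstacle to inference for a related wave equation. For the exact likelihood of a partially observed OU process as $T\to\infty$, see Ref.~\refcite{GG}. We know of no earlier efficiency theorem for the order of a non-commuting operator under spectral observations.

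We borrow three ideas. Replacing hidden variables by a memory term and a colored noise is the Mori--Zwanzig method (Ref.~\refcite{Zw}). Non-diagonal rate matrices for the joint estimation of a scale and an exponent are used in Ref.~\refcite{BF} for fractional Gaussian noise; a similar logarithmic loss appears in Ref.~\refcite{SW}. Finally, the nonlocal Neumann problem was rewritten as a problem inside the domain in Ref.~\refcite{Ab}.

\section{Stochastic model}\label{sec:model}

Let $\cO\subset\R^d$ be a bounded connected Lipschitz domain, and let $A=-\Delta$ with Neumann conditions. All our operators annihilate constants, so the spatial mean carries no information. We therefore work in the space $H$ of mean-zero functions in $L^2(\cO)$, with norm $|\cdot|$. Let $\{h_k\}_{k\ge1}$ be an orthonormal basis of $H$ with $Ah_k=\lambda_kh_k$ and $0<\lambda_1\le\lambda_2\le\cdots$. We use three classical facts (Refs.~\refcite{NS}, \refcite{Dav} and \refcite{DPV}):
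\begin{itemize}
\item[a)] $\lambda_kk^{-2/d}\to\varpi$ for some $\varpi>0$.
\item[b)] The heat kernel satisfies $p_t(x,x)\le Ct^{-d/2}$ for $t\le1$. Taking $t$ of order $1/\lambda_N$ gives $\sum_{k\le N}h_k(x)^2\le CN$.
\item[c)] For $0<s<1$, the norm $|A^{s/2}f|$ is equivalent on $H$ to the norm of $H^s(\cO)$. Moreover, $f$ has an extension in $H^s(\R^d)$ of comparable norm, supported in a fixed ball. The constants are locally uniform in $s$.
\end{itemize}

The jumps are described by nonnegative symmetric bilinear forms $\cB_s$ on $H^1(\cO)$, for $s\in[s_-,s_+]\subset(0,1)$. We write $B_s:D(A^{1/2})\to D(A^{-1/2})$ for the associated operators. The \emph{spectral} choice is $B_s=A^s$. With $c_{d,s}$ the usual normalizing constant of $(-\Delta)^s$ on $\R^d$, the \emph{regional} and the \emph{nonlocal Neumann} forms are
\begin{align*}
\cB_s^{\rm reg}(f,f)&=\frac{c_{d,s}}2\int_\cO\int_\cO\frac{(f(x)-f(y))^2}{|x-y|^{d+2s}}\,dx\,dy,\\
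\cB_s^{\rm Neu}(f,f)&=\cB_s^{\rm reg}(f,f)+c_{d,s}\int_{\R^d\setminus\overline\cO}\ \min_{b\in\R}\int_\cO\frac{(b-f(x))^2}{|z-x|^{d+2s}}\,dx\,dz .
\end{align*}
The minimizing $b$ is the value at $z$ prescribed by the nonlocal Neumann condition of Ref.~\refcite{DRV}. Thus $\cB_s^{\rm Neu}$ gives the model of Ref.~\refcite{DV}. We only use the following two properties.
\begin{itemize}
\item[(H1)] For $f\in H^1(\cO)$, the map $s\mapsto\cB_s(f,f)$ is smooth, and for all $j\ge0$ and all small $\eps>0$,
\[
|\partial_s^j\cB_s(f,f)|\le C_{j,\eps}|A^{(s+\eps)/2}f|^2 .
\]
\item[(H2)] If $f\in H^1(\cO)$ vanishes within distance $\delta\le1$ of $\partial\cO$ and is extended by zero, then
\[
\Big|\cB_s(f,f)-\|(-\Delta)^{s/2}f\|^2_{L^2(\R^d)}\Big|\le C\delta^{-2}|f|^2 .
\]
\end{itemize}
By polarization, both bounds have bilinear versions. The next lemma is proved in Appendix \ref{app:B}.

\begin{lem}\label{lem:forms}
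The spectral form satisfies {\rm(H1)}. The forms $\cB^{\rm reg}_s$ and $\cB^{\rm Neu}_s$ satisfy {\rm(H1)} and {\rm(H2)}.
\end{lem}

The parameter $\vt=(\theta,\beta,s)$ ranges over a box $\Theta=[\theta_-,\theta_+]\times[\beta_-,\beta_+]\times[s_-,s_+]\subset(0,\infty)^3$, and the true value $\vt_0$ is an interior point. Let $L=L_\vt$ be the form sum $\theta A+\beta B_s$, and let $W=\sum_kh_kw_k$ with independent Brownian motions $w_k$. Our SPDE is
\begin{equation}\label{spde}
du+(\theta A+\beta B_s)u\,dt=\sigma A^{-\gamma}dW,\qquad u(0)=U_0 .
\end{equation}
Here $\sigma>0$, $\gamma\ge0$ and $U_0\in D(A^\gamma)$ are known and deterministic. After rescaling, $\sigma=1$. \emph{Throughout the paper we assume one of the following:}
\begin{itemize}
\item[(S)] $B_s=A^s$ and $d+4s_->2$;
\item[(I)] (H1) and (H2) hold, $2\gamma<1-s_+$, and $d+2s_->2+4\gamma$.
\end{itemize}
Case (S) contains the equation of Ref.~\refcite{BDP}, for all $d$ and $\gamma$. In this case $A^\gamma u$ solves \eqref{spde} with $\gamma=0$, so we take $\gamma=0$ in the proofs. For $d\ge2$, the inequalities in (I) hold whenever $2\gamma<\min(s_-,1-s_+)$. For $d=2$ and $\gamma>0$ the solution takes values in $H$.

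Let $P$ be the projection onto $H^N=\operatorname{span}\{h_1,\dots,h_N\}$, let $Q=I-P$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Denote by $L_Q$ the operator on $QH$ defined by restricting the form of $L$. Since $\theta A\le L\le CA$, the L\"owner--Heinz inequality and the spectral theorem give
\begin{equation}\label{heinz}
|L^bf|\asymp|A^bf|\quad(|b|\le\tfrac12),\qquad \int_0^\infty|e^{-tL}f|^2dt=\tfrac12|L^{-1/2}f|^2 ,
\end{equation}
and the same holds for $L_Q$ on $QH$. Hence the mild solution
\begin{equation}\label{mild}
\ip{u(t)}f=\ip{U_0}{e^{-tL}f}+\int_0^t\ip{A^{-\gamma}e^{-(t-r)L}f}{dW(r)},\qquad t>0,
\end{equation}
is defined for every $f\in D(A^{-1/2})$. We observe the first $N$ modes or, equivalently,
\[
X(t)=\Lambda^\gamma Pu(t),\qquad 0\le t\le T,
\]
where $T\ge T_0$ and $T_0>0$ is fixed.

\section{Statistical inference}\label{sec:stat}

\textbf{\textsc{Notation}}: We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, and $\ip\cdot\cdot_T$, $|\cdot|_T$ for the inner product and norm of $L^2(0,T;H)$. We take $N$ large. The positive constants $C,c,a$ may change from line to line, and do not depend on $N$, $T\ge T_0$ or $\vt\in\Theta$. We put $\bar s=s+\eps$, with $\eps>0$ as small as needed. Unless otherwise stated, probabilities are computed under $\vt_0$.

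We write $Y_\vt=O_*(b_\vt)$ if $\vt\mapsto Y_\vt$ is smooth and $\partial^\alpha Y_\vt$ has norm at most $C_{\alpha,\eps}N^\eps b_\vt$, for every multi-index $\alpha\ge0$ and every $\eps>0$. For random $Y_\vt$, this is required in $L^p(\Omega)$ for each $p<\infty$. A random variable $\rho$ is \emph{negligible} if, for some $a>0$, $\|\rho\|_{L^p}\le C_pN^{-a}$ for all $p<\infty$.

If $\mathcal Uf(t)=\int_0^tk(t-r)f(r)dr$ and $\hat k(\omega)=\int_0^\infty e^{-i\omega t}k(t)dt$ is its symbol, Plancherel's theorem gives
\begin{equation}\label{conv}
\|\mathcal U\|\le\sup_\omega\|\hat k(\omega)\|,\qquad
\|\mathcal U\|_2^2\le T\int_0^\infty\|k(t)\|_2^2dt=\frac T{2\pi}\int_\R\|\hat k(\omega)\|_2^2d\omega .
\end{equation}
For any Hilbert--Schmidt $\mathcal U$ and a process $Z$, we set $\mathcal U\dot Z=\sum_j\mathcal Ue_j\int_0^T\ip{e_j}{dZ}$, where $(e_j)$ is an orthonormal basis. For a symmetric trace-class $\cK$ with eigenpairs $(\kappa_j,e_j)$, we set $\cK[Z]=\sum_j\kappa_j(\int_0^T\ip{e_j}{dZ})^2$.

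\subsection{MLEs for $\theta$, $\beta$ and $s$}

The hidden modes act on the observed ones through the kernel
\[
k_\vt(t)=\beta\Lambda^\gamma PB_se^{-tL_Q}Q .
\]
By (H1) and \eqref{heinz}, for fixed $N$ we have $\|k_\vt(t)\|=O(t^{-\bar s/2}e^{-ct})$ and $\|k_\vt(t)B_sP\|=O(t^{-\bar s}e^{-ct})$. Let $\cE_\vt:L^2(0,T;H)\to L^2(0,T;H^N)$ be the convolution with $k_\vt(t)A^{-\gamma}$. It is Hilbert--Schmidt by \eqref{conv}. Define
\begin{align*}
\cC_\vt&=I+\cE_\vt\cE_\vt^*,\qquad \cK_\vt=I-\cC_\vt^{-1},\qquad E_s=\Lambda^\gamma(PB_sP-\Lambda^s)\Lambda^{-\gamma},\\
m_\vt(t)&=k_\vt(t)U_0-\beta\int_0^tk_\vt(t-r)B_s\Lambda^{-\gamma}X(r)\,dr,\qquad n_\vt=\beta E_sX+m_\vt,\\
D_\vt&=(\theta\Lambda+\beta\Lambda^s)X+n_\vt,\qquad Z_\vt(t)=X(t)-X(0)+\int_0^tD_\vt(r)\,dr .
\end{align*}
All these objects are determined by $\vt$ and the observed path. In case (S), $\cE_\vt$, $\cK_\vt$ and $n_\vt$ vanish.

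\begin{prop}\label{prop:lik}
Under the parameter $\vt$,
\begin{equation}\label{Z}
dZ_\vt=P\,dW-(\cE_\vt\dot W)\,dt ,
\end{equation}
and $X$ is a measurable function of $Z_\vt$. The law of $X$ is equivalent to Wiener measure started at $X(0)$, with log-density
\begin{equation}\label{lik}
\ell(\vt)=-\int_0^T\ip{D_\vt}{dX}-\frac12|D_\vt|_T^2+\frac12\cK_\vt[Z_\vt]-\frac12\log\det\cC_\vt .
\end{equation}
\end{prop}

\begin{proof}
From \eqref{mild} and the stochastic Fubini theorem,
\[
dX=-(\theta\Lambda+\beta\Lambda^s+\beta E_s)X\,dt-\beta\Lambda^\gamma PB_sQu\,dt+P\,dW,
\]
where $PB_sQu$ has coordinates $\ip u{QB_sh_k}$. For $f=QB_sh_k$, the function $\phi(t)=e^{-tL_Q}f$ solves $\phi'=-L\phi+\beta PB_s\phi$. Duhamel's formula gives
\[
e^{-tL}f=e^{-tL_Q}f-\beta\int_0^te^{-(t-r)L}PB_se^{-rL_Q}f\,dr .
\]
Inserting this in \eqref{mild} and using Fubini's theorem again, we get $\beta\Lambda^\gamma PB_sQu=m_\vt+\cE_\vt\dot W$. This proves \eqref{Z}.

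Note that $\cE_\vt\dot W$ depends only on $QW$. Let $(\mu_j,e_j)$ be a complete system of eigenpairs of the trace-class operator $\cE_\vt\cE_\vt^*$. By \eqref{Z}, the variables $\int_0^T\ip{e_j}{dZ_\vt}$ are independent with laws $\cn(0,1+\mu_j)$. By Kakutani's theorem, the law of $Z_\vt$ has density
\begin{equation}\label{dens}
(\det\cC_\vt)^{-1/2}\exp\big(\tfrac12\cK_\vt[Z]\big)
\end{equation}
with respect to Wiener measure.

The map $X\mapsto Z_\vt$ is a bijection from the continuous paths starting at $X(0)$ onto those starting at $0$. Its inverse is nonanticipative, since it solves a linear Volterra equation with bounded kernel. Also, $|D_\vt|_T<\infty$ for every continuous path. If $Z_\vt$ were a Brownian motion, Girsanov's theorem for processes of diffusion type (Ref.~\refcite{LS}, Chapter 7) would therefore give the first two terms of \eqref{lik} as the log-density of $X$. Multiplying by \eqref{dens} finishes the proof.
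\end{proof}

The proof of Proposition \ref{prop:exp} shows that $\ell$ has a continuous version, which we use. The MLE $\widehat\vt=(\widehat\theta,\widehat\beta,\widehat s)$ is any measurable maximizer of $\ell$ on $\Theta$. If $s_0$ is known, we maximize on the slice $s=s_0$.

\subsection{Fisher's information}

Write $X=\bar X+\cG\dot W$, where $\bar X(t)=PA^\gamma e^{-tL}U_0$, $\cG$ is the convolution with $PA^\gamma e^{-tL}A^{-\gamma}$, and $L=L_{\vt_0}$.

\begin{lem}\label{lem:X}
For all $N\times N$ matrices $M,M'$ and all $p<\infty$,
\begin{align*}
\|M\cG\|_2+\big\||MX|_T\big\|_{L^p}&\le C_p\sqrt T\,\|M\Lambda^{-1/2}\|_2,\\
\big\|\ip{MX}{M'X}_T-\tr\big((M\cG)^*M'\cG\big)\big\|_{L^p}&\le C_p\sqrt T\,\|M\Lambda^{-1/2}\|\,\|M'\Lambda^{-1/2}\|_2 .
\end{align*}
\end{lem}

\begin{proof}
Since $\gamma-\frac12\le-\frac{\bar s_0}2$, (H1) gives $|A^{\gamma-1/2}B_{s_0}f|\le C|A^{1/2}f|$. Writing $\theta_0A=L-\beta_0B_{s_0}$ and using \eqref{heinz}, we obtain $|A^{1/2+\gamma}f|\le C|L^{1/2+\gamma}f|$. Thus $V_1=A^{1/2+\gamma}L^{-1/2-\gamma}$ and $V_2=L^\gamma A^{-\gamma}$ are bounded.

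Put $Y=M\Lambda^{-1/2}$. The kernel of $M\cG$ is $YPV_1L^{1/2}e^{-tL}V_2$, and $M\bar X$ is this kernel applied to $A^\gamma U_0$. By \eqref{heinz} and \eqref{conv},
\[
\|M\cG\|+|M\bar X|_T\le C\|Y\|,\qquad \|M\cG\|_2\le C\sqrt T\|Y\|_2 .
\]
Both claims now follow from (R1) in Appendix \ref{app:A}.
\end{proof}

The drift is not linear in $\vt$, so we introduce coordinates adapted to it. Put
\[
\xi(\vt)=\big(r_1(\theta-\theta_0),\ \ \beta r_s-\beta_0r_{s_0},\ \ \beta r_s(s-s_0)\big),\qquad
\varphi^s(y)=\Big(y,\ y^{s_0},\ \frac{y^s-y^{s_0}}{s-s_0}\Big),
\]
where the last entry is $y^{s_0}\log y$ if $s=s_0$. With $F_i^s=(\lambda_N/TN)^{1/2}\varphi_i^s(\Lambda/\lambda_N)$, we have the exact identity
\begin{equation}\label{lin}
D_\vt-D_{\vt_0}=\sum_{i=1}^3\xi_i(\vt)F_i^sX+n_\vt-n_{\vt_0}.
\end{equation}
Moreover,
\begin{equation}\label{sep}
r_{s\vee s_0}|\vt-\vt_0|\le C|\xi(\vt)|\log N,\qquad\vt\in\Theta .
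\end{equation}
For the first coordinate, use $r_{s\vee s_0}\le r_1$. For the third, use $\beta r_s|s-s_0|=|\xi_3|$ and $\beta_0r_{s_0}|s-s_0|\le|\xi_2|+|\xi_3|$. For the second, use $r_{s\vee s_0}|\beta-\beta_0|\le|\xi_2|+C|r_s-r_{s_0}|$ and $|r_s-r_{s_0}|\le r_{s\vee s_0}|s-s_0|\log\lambda_N$.

Define the approximate score $S_i(s)=-\int_0^T\ip{F_i^sX}{dW}$ and the $3\times3$ matrices
\[
\widehat\cI_{ij}(s)=\ip{F_i^sX}{F_j^sX}_T,\qquad \cI^N_{ij}(s)=\tr\big((F_i^s\cG)^*F_j^s\cG\big),\qquad
\cI_{ij}(s)=\frac d{4\theta_0}\int_0^1\varphi_i^s\varphi_j^s\,y^{d/2-2}dy .
\]
The integrals converge because $d+4s_->2$. The components of $\varphi^s$ are linearly independent, so $\cI(s)$ is positive definite, uniformly in $s$ by continuity. The limiting Fisher information is
\begin{equation}\label{info}
\cI:=\cI(s_0)=\frac d{4\theta_0}
\begin{pmatrix}b_1^{-1}&b_2^{-1}&-b_2^{-2}\\ b_2^{-1}&b_3^{-1}&-b_3^{-2}\\ -b_2^{-2}&-b_3^{-2}&2b_3^{-3}\end{pmatrix},
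\end{equation}
where $b_1=\frac d2+1$, $b_2=\frac d2+s_0$ and $b_3=\frac d2+2s_0-1$.

\begin{lem}\label{lem:info}
For every $j\ge0$ and $p<\infty$, the variables $|\partial_s^jF_i^sX|_T$ and $K:=\|S\|_{C^1[s_-,s_+]}$ are bounded in $L^p$. The variable $\sup_s\|\widehat\cI(s)-\cI^N(s)\|$ is negligible. Finally, $\cI^N(s)\to\cI(s)$ as $N\to\infty$, uniformly in $s$ and $T\ge T_0$.
\end{lem}

\begin{proof}
Fix $\tau\in(0,s_-)$ with $d+4\tau>2$. Then $|\partial_s^j\varphi_i^s(y)|\le C_jy^\tau$ on $(0,1]$. Put $y_k=\lambda_k/\lambda_N\asymp(k/N)^{2/d}$ and $\pi_k=N^{-1}y_k^{2\tau-1}$. The choice of $\tau$ gives
\begin{equation}\label{weights}
\max_{k\le N}\pi_k\le CN^{-a},\qquad \sum_{k\le n}\pi_k\le C(n/N)^a\quad(n\le N).
\end{equation}
Hence $T\|\partial_s^jF_i^s\Lambda^{-1/2}\|_2^2\le C_j$ and $T\|\partial_s^jF_i^s\Lambda^{-1/2}\|^2\le C_jN^{-a}$. The first two assertions follow from Lemma \ref{lem:X}, the Burkholder--Davis--Gundy inequality and (R2).

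For the last assertion, let $\cG^\circ$ be the convolution with $Pe^{-t\theta_0A}$. We have
\[
e^{-tL}h_k-e^{-t\theta_0\lambda_k}h_k=-\beta_0\int_0^te^{-(t-r)\theta_0\lambda_k}e^{-rL}B_{s_0}h_k\,dr .
\]
By Young's inequality, \eqref{heinz} and (H1), the squared norm of this function in $L^2(0,\infty;H)$ is at most $C\lambda_k^{\bar s_0-2}$. Since $2\gamma+\bar s_0<1$, \eqref{conv} and \eqref{weights} give
\[
\|F_i^s(\cG-\cG^\circ)\|_2^2\le C\sum_{k\le N}\pi_k\lambda_k^{2\gamma+\bar s_0-1}\longrightarrow0 .
\]
We may thus replace $\cG$ by $\cG^\circ$, and then $\cI_{ij}^N(s)$ becomes
\[
\frac1N\sum_{k\le N}\frac{\varphi_i^s(y_k)\varphi_j^s(y_k)}{y_k}\Big(\frac1{2\theta_0}+O\Big(\frac1{T\lambda_k}\Big)\Big).
\]
By a), the empirical law of the $y_k$ tends to $\frac d2y^{d/2-1}dy$ on $[0,1]$, and \eqref{weights} controls the terms near $y=0$. So the sum tends to $\cI_{ij}(s)$. The convergence is uniform in $s$ because the derivatives in $s$ are uniformly bounded.
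\end{proof}

\section{Consistency of the estimators}\label{sec:con}

\begin{theorem}\label{theo:cons}
There is $N_0$ such that, for all $N\ge N_0$, $T\ge T_0$, $p\ge1$ and $x>0$,
\begin{equation}\label{tail}
\Pb\big(|\xi(\widehat\vt)|>x\big)\le C_p\,(x^{-p}+N^{-p}).
\end{equation}
For every sequence $T=T_N\ge T_0$, we have $\widehat\vt\to\vt_0$ almost surely as $N\to\infty$. Both statements also hold when $s_0$ is known.
\end{theorem}

We need two lemmas, both trivial in case (S). The first bounds the effect of the hidden modes.

\begin{lem}\label{lem:hidden}
We have $\cE_\vt=O_*(\lambda_N^{s-1})$ in operator norm, $\cE_\vt=O_*(r_s)$ in Hilbert--Schmidt norm, and $m_\vt=O_*(N^{-a}r_s)$ in $L^2(0,T;H^N)$.
\end{lem}

\begin{proof}
Let $R_\omega=(i\omega+L_Q)^{-1}Q$. We claim that, for $b,b'\in[0,\frac12]$ and every $\alpha$,
\begin{equation}\label{res}
\|A^b(\partial^\alpha R_\omega)A^{b'}\|\le C_\alpha(\lambda_N+|\omega|)^{b+b'-1}.
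\end{equation}
For $\alpha=0$ this follows from \eqref{heinz} and $L_Q\ge\theta\lambda_N$. Any other derivative is a finite linear combination of products $R_\omega L^{(1)}R_\omega\cdots L^{(j)}R_\omega$, where each $L^{(i)}$ is a derivative of $L_Q$. By (H1), $\|A^{-1/2}L^{(i)}A^{-1/2}\|\le C$. By the case $\alpha=0$, the inner resolvents contribute bounded factors, and the outer ones contribute the powers $b-\frac12$ and $b'-\frac12$ of $\lambda_N+|\omega|$. This proves \eqref{res}.

The symbol of $\cE_\vt$ is $\hat e(\omega)=\beta\Lambda^\gamma PB_sR_\omega A^{-\gamma}$. By (H1), \eqref{res} and $\|QA^{-\gamma}\|\le\lambda_N^{-\gamma}$,
\[
\|\partial^\alpha\hat e(\omega)\|\le C\lambda_N^{\bar s/2}(\lambda_N+|\omega|)^{\bar s/2-1},\qquad
\int_\R\|\partial^\alpha\hat e(\omega)\|^2d\omega\le C\lambda_N^{2\bar s-1}.
\]
These symbols have rank at most $N$, so \eqref{conv} gives both bounds on $\cE_\vt$.

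The first term of $m_\vt$ has Fourier transform $\hat e(\omega)A^\gamma U_0$. It is therefore $O_*(\lambda_N^{s-1/2})=O_*((TN)^{-1/2}r_s)$. The second term is a convolution applied to $\Lambda^{1/2}X$, with symbol $-\beta^2\Lambda^\gamma PB_sR_\omega B_s\Lambda^{-\gamma-1/2}$. This symbol and its derivatives are bounded by $C\lambda_N^{\gamma+3\bar s/2-1}$. Lemma \ref{lem:X} gives $\||\Lambda^{1/2}X|_T\|_{L^p}\le C_p\sqrt{TN}$. So the second term is $O_*(\lambda_N^{\gamma-(1-s)/2}r_s)$, and the exponent is negative by (I).
\end{proof}

The second lemma says that $PB_sP$ is close to $\Lambda^s$ on average.

\begin{lem}\label{lem:diag}
We have $E_sX=O_*(N^{-a}r_s)$ in $L^2(0,T;H^N)$.
\end{lem}

\begin{proof}
Put $Y_s=PB_sP-\Lambda^s$. We first show that
\begin{equation}\label{szego}
\|Y_s\|_2^2\le CN^{1-a}\lambda_N^{2s}.
\end{equation}
Let $\delta=\lambda_N^{-s/4}$. Choose a smooth $\chi:\cO\to[0,1]$ that vanishes within distance $\delta$ of $\partial\cO$ and equals $1$ beyond distance $3\delta$, with $|\nabla\chi|\le C\delta^{-1}$ and $|\Delta\chi|\le C\delta^{-2}$. By b),
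\begin{equation}\label{layer}
\sum_{k\le N}\int_{\{\chi\ne1\}}h_k^2\le CN\delta .
\end{equation}
We pass from the matrix $(\cB_s(h_k,h_j))_{j,k\le N}$ to $\Lambda^s$ in four steps, and bound the squared Hilbert--Schmidt norm of each error.

(i) Replace $\cB_s(h_k,h_j)$ by $\cB_s(\chi h_k,\chi h_j)$. The error is $\cB_s((1-\chi)h_k,h_j)+\cB_s(\chi h_k,(1-\chi)h_j)$. For a unit vector $\phi\in H^N$, the functions $\phi$, $\chi\phi$ and $(1-\chi)\phi$ have norm at most $1$ and gradient norm at most $C\lambda_N^{1/2}$. Use (H1) and $|A^{\bar s/2}f|\le|f|^{1-\bar s}|\nabla f|^{\bar s}$. Summing by duality over $j$ in the first term and over $k$ in the second, we get the bound
\[
C\lambda_N^{2\bar s}\sum_{k\le N}|(1-\chi)h_k|^{2(1-\bar s)}\le CN\lambda_N^{2\bar s}\delta^{1-\bar s},
\]
by \eqref{layer} and Jensen's inequality.

(ii) Replace $\cB_s(\chi h_k,\chi h_j)$ by $\ip{(-\Delta)^s(\chi h_k)}{\chi h_j}$, with the operator of $\R^d$. By (H2) the error has operator norm at most $C\delta^{-2}$, which gives the bound $CN\lambda_N^s$.

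(iii) Replace the last expression by $\lambda_k^s\ip{\chi h_k}{\chi h_j}$. The function $(-\Delta-\lambda_k)(\chi h_k)=-2\nabla\chi\cdot\nabla h_k-h_k\Delta\chi$ has norm at most $C\lambda_N^{3/4}$. Since $|x^s-y^s|\le|x-y|^s$, Plancherel's theorem and H\"older's inequality show that $((-\Delta)^s-\lambda_k^s)(\chi h_k)$ has norm at most $C\lambda_N^{3s/4}$. Bessel's inequality gives the bound $CN\lambda_N^{3s/2}$.

(iv) Remove $\chi$. Bessel's inequality and \eqref{layer} give the bound $CN\lambda_N^{2s}\delta$.

For small $\eps$, these four bounds prove \eqref{szego}.

We turn to the derivatives. By (H1), the $k$th column of $\partial_s^jY_s$ has norm at most $C(\lambda_N\lambda_k)^{\bar s/2}$. So $f(s)=N^{-1/2}\lambda_N^{-s}Y_s$ is $O_*(1)$ in Hilbert--Schmidt norm. The interpolation inequality $\|f\|_{C^j}^2\le C_j\|f\|_{C^0}\|f\|_{C^{2j}}$ on $[s_-,s_+]$ and \eqref{szego} then give $Y_s=O_*(N^{1/2-a'}\lambda_N^s)$ for some $a'>0$.

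Finally, split the columns of $\partial_s^jE_s\Lambda^{-1/2}$ at $n=\lceil N^{1-b}\rceil$. Put $\nu=(d+2s_--2-4\gamma)/d>0$. The column bound for $k\le n$ and the Hilbert--Schmidt bound for $k>n$ yield
\begin{align*}
\|\partial_s^jE_s\Lambda^{-1/2}\|_2^2
&\le CN^\eps\Big(\lambda_N^{2\gamma+s}\sum_{k\le n}\lambda_k^{s-1-2\gamma}+\lambda_N^{2\gamma}\lambda_n^{-1-2\gamma}N^{1-2a'}\lambda_N^{2s}\Big)\\
&\le CN^{1+\eps}\lambda_N^{2s-1}\big(N^{-b\nu}+N^{2b(1+2\gamma)/d-2a'}\big).
\end{align*}
We choose $b>0$ small and apply Lemma \ref{lem:X}.
\end{proof}

These bounds need not tend to zero, because $r_s$ contains the factor $\sqrt T$. What makes the next expansion uniform in $T$ is a cancellation: the first-order effect of the hidden noise combines with the term $\cK_\vt[Z_\vt]$ into a noise that is independent of the data.

\begin{prop}\label{prop:exp}
There is a negligible $\rho$ such that, almost surely, for all $\vt\in\Theta$ and with $\xi=\xi(\vt)$,
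\begin{equation}\label{exp}
\Big|\ell(\vt)-\ell(\vt_0)-\xi\cdot S(s)+\tfrac12\,\xi\cdot\cI^N(s)\xi\Big|\le\rho\,\big(|\xi|+|\xi|^2\big).
\end{equation}
\end{prop}

\begin{proof}
We abbreviate the subscript $\vt_0$ to $0$. Put
\[
g=D_\vt-D_0,\qquad \zeta=\cE_0\dot W+\cK_0\dot Z_0,\qquad q_\vt=\cK_\vt[Z_0]-\tr(\cK_\vt\cC_0).
\]
Substitute $dX=dZ_0-D_0\,dt$, $dZ_\vt=dZ_0+g\,dt$ and \eqref{Z} in \eqref{lik}. We obtain
\begin{align}\label{dec}
\ell(\vt)-\ell(\vt_0)={}&-\int_0^T\ip g{dW}-\tfrac12|g|_T^2+\ip g\zeta_T+\ip g{(\cK_\vt-\cK_0)\dot Z_0}_T\nonumber\\
&+\tfrac12\ip g{\cK_\vt g}_T+\tfrac12(q_\vt-q_0)-\tfrac12\sum_j(x_j-1-\log x_j),
\end{align}
where the $x_j$ are the eigenvalues of $\cC_\vt^{-1/2}\cC_0\cC_\vt^{-1/2}$.

By \eqref{Z}, $\dot Z_0$ has covariance $\cC_0$, and its cross-covariance with $\zeta$ is
\[
-\cE_0\cE_0^*+\cK_0\cC_0=0 .
\]
The pair is jointly Gaussian, so $\zeta$ is independent of $Z_0$ and hence of $X$. As $\cE_0\dot W=\zeta-\cK_0\dot Z_0$, the covariance of $\zeta$ is at most $\cE_0\cE_0^*$. Conditioning on $X$ and using Lemma \ref{lem:hidden}, we get, for every $X$-measurable $f$,
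\begin{equation}\label{zeta}
\|\ip f\zeta_T\|_{L^p}\le C_pN^{-a}\big\||f|_T\big\|_{L^p}.
\end{equation}
In particular, $\sup_s|\ip{F_i^sX}\zeta_T|$ is negligible, by Lemma \ref{lem:info} and (R2).

By Lemma \ref{lem:hidden} and Leibniz's rule, $\cC_\vt-I$ and $\cK_\vt=(\cC_\vt-I)\cC_\vt^{-1}$ are $O_*(N^{-a})$ in operator norm and $O_*(N^{-a}r_s)$ in Hilbert--Schmidt norm. Combine this with Lemmas \ref{lem:hidden} and \ref{lem:diag}, the Burkholder--Davis--Gundy inequality, \eqref{zeta} and (R1). It follows that each of the six fields
\[
n_\vt,\qquad \int_0^T\ip{n_\vt}{dW},\qquad \ip{n_\vt}\zeta_T,\qquad \cK_\vt\dot Z_0,\qquad q_\vt,\qquad \cC_\vt-I
\]
is $O_*(N^{-a}r_s)$, the last one in Hilbert--Schmidt norm. Let $Y_\vt$ be any of them. By (R2), it has a $C^1$ version and $\sup_\vt r_s^{-1}|\nabla Y_\vt|$ is negligible. Thus the right side of \eqref{dec} has a continuous version. Integrating along the segment from $\vt_0$ to $\vt$ and using \eqref{sep}, we find a negligible $\rho'$ with
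\begin{equation}\label{incr}
|Y_\vt-Y_0|\le\rho'|\xi(\vt)|\qquad\text{for all }\vt\in\Theta .
\end{equation}

We now insert \eqref{lin} in \eqref{dec}. Below, $\rho$ denotes negligible variables that do not depend on $\vt$. By \eqref{incr} and Lemma \ref{lem:info},
\[
\Big|\int_0^T\ip g{dW}+\xi\cdot S(s)\Big|\le\rho|\xi|,\qquad
\big||g|_T^2-\xi\cdot\cI^N(s)\xi\big|\le\rho|\xi|^2 ,
\]
so that $|g|_T\le(C+\rho)|\xi|$. The terms $\ip g\zeta_T$ and $q_\vt-q_0$ are bounded by $\rho|\xi|$. The fourth term of \eqref{dec} is bounded by $\rho|\xi|^2$ by \eqref{incr}, and so is the fifth because $\|\cK_\vt\|\le CN^{-a}$. Finally, $x_j\in[\frac12,2]$ for large $N$, so the last sum lies between $0$ and $C\|\cC_\vt-\cC_0\|_2^2\le\rho|\xi|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:cons}]
By Lemma \ref{lem:info}, there is $c>0$ with $\cI^N(s)\ge4cI$ for all $s$ and all large $N$. Put $\widehat\xi=\xi(\widehat\vt)$. On the event $\{\rho\le c\}$, \eqref{exp} gives
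\[
0\le\ell(\widehat\vt)-\ell(\vt_0)\le(K+c)|\widehat\xi|-c|\widehat\xi|^2 ,
\]
so $|\widehat\xi|\le1+K/c$. Markov's inequality for $K$ and $\rho$ proves \eqref{tail}.

Since $d+4s_0>2$, we have $r_{s_0}\ge cN^{2a}$ for some $a>0$. By \eqref{tail} and the Borel--Cantelli lemma, almost surely $|\widehat\xi|\le N^a$ for all large $N$. Then \eqref{sep} gives $|\widehat\vt-\vt_0|\le CN^{-a}\log N$. The same argument applies on the slice $s=s_0$.
\end{proof}

\section{Asymptotic normality and efficiency}\label{sec:norm}

We now state the main result. With $r_s$ as in \eqref{rate}, put
\[
\Gamma=\begin{pmatrix}r_1&0&0\\0&r_{s_0}&\beta_0r_{s_0}\log\lambda_N\\0&0&\beta_0r_{s_0}\end{pmatrix}.
\]

\begin{theorem}\label{theo:CL}
Assume {\rm(S)} or {\rm(I)}, and let $\cI$ be given by \eqref{info}. Let $N\to\infty$, and let $T=T_N\ge T_0$ be arbitrary.
\begin{itemize}
\item[(i)] The MLE satisfies $\ \Gamma(\widehat\vt-\vt_0)\to\cn(0,\cI^{-1})$ in law.
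\item[(ii)] Let $\psi:\R^3\to[0,\infty)$ be bounded and continuous, with convex symmetric sublevel sets. Any estimators $\vt_N^*$ based on the first $N$ modes on $[0,T]$ satisfy
\[
\lim_{R\to\infty}\liminf_{N\to\infty}\sup_{|\Gamma(\vt-\vt_0)|\le R}\E_\vt\,\psi\big(\Gamma(\vt_N^*-\vt)\big)\ \ge\ \int\psi\,d\cn(0,\cI^{-1}),
\]
and equality holds for the MLE.
\item[(iii)] If $s_0$ is known, {\rm(i)} and {\rm(ii)} hold for $(\theta,\beta)$, with $\Gamma$ and $\cI$ replaced by their upper left $2\times2$ blocks.
\end{itemize}
\end{theorem}

\begin{proof}
Put $z=\vt-\vt_0$, and suppose that $|\xi(\vt)|\le R$ or $|\Gamma z|\le R$. In both cases $|z|\le C_R\,r_{s_0}^{-1}\log N$, by \eqref{sep} or by the form of $\Gamma$. Since $r_s=r_{s_0}\lambda_N^{s-s_0}$, Taylor's formula gives
\begin{equation}\label{taylor}
|\xi(\vt)-\Gamma z|\le Cr_{s_0}|z|^2\log^2N\le C_R\,r_{s_0}^{-1}\log^4N\longrightarrow0 .
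\end{equation}
By Theorem \ref{theo:cons}, $\widehat v=\Gamma(\widehat\vt-\vt_0)$ is therefore tight. Moreover, \eqref{exp}, \eqref{taylor} and Lemma \ref{lem:info} give, for every $R$,
\begin{equation}\label{lan}
\sup_{|v|\le R}\Big|\ell(\vt_0+\Gamma^{-1}v)-\ell(\vt_0)-v\cdot S(s_0)+\tfrac12v\cdot\cI v\Big|\longrightarrow0\quad\text{in probability.}
\end{equation}

The vector $S(s_0)$ is the terminal value of a continuous martingale with bracket $\widehat\cI(s_0)$, which tends to $\cI$ in probability. By (R3), $S(s_0)\to\cn(0,\cI)$ in law. Put $v^*=\cI^{-1}S(s_0)$. We apply \eqref{lan} at the tight points $\widehat v$ and $v^*$. Since $\widehat\vt$ maximizes $\ell$, we get
\[
\tfrac12(\widehat v-v^*)\cdot\cI(\widehat v-v^*)\le o_{\Pb}(1).
\]
This proves (i).

We may now replace $S(s_0)$ in \eqref{lan} by the statistic $\cI\widehat v$. Hence the experiments are locally asymptotically normal, and the lower bound in (ii) is (R4). If $v_N\to v$ and $\vt_N=\vt_0+\Gamma^{-1}v_N$, then \eqref{lan} and Le Cam's third lemma give $\Gamma(\widehat\vt-\vt_N)\to\cn(0,\cI^{-1})$ in law under $\vt_N$. By compactness of $\{|v|\le R\}$, the MLE attains the bound.

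On the slice $s=s_0$ we have $\xi(\vt)=(r_1(\theta-\theta_0),r_{s_0}(\beta-\beta_0),0)$, and the same argument proves (iii).
\end{proof}

\begin{remark}
Let $d=2$ and $s_0=1/2$, as in Ref.~\refcite{BDP}. If $s_0$ is known, then
\[
\begin{pmatrix}\sqrt{\varpi T}\,N\,(\widehat\theta-\theta_0)\\ \sqrt{TN}\,(\widehat\beta-\beta_0)\end{pmatrix}
\longrightarrow\cn\left(0,\ \theta_0\begin{pmatrix}36&-24\\-24&18\end{pmatrix}\right).
\]
In case {\rm(S)}, $\ell$ is then the concave quadratic maximized in Ref.~\refcite{BDP}, so the two estimators coincide with probability tending to one. It follows that $\sqrt TN^{1/d+1/2}(\widehat\beta-\beta_0)$ is not tight. If $s_0$ is unknown, then
\[
\cI^{-1}=\theta_0\begin{pmatrix}324&-288&-72\\-288&260&66\\-72&66&18\end{pmatrix}.
\]
Thus not knowing the exponent multiplies the asymptotic variance of $\widehat\theta$ by nine. The variables $\beta_0\sqrt{TN}(\widehat s-s_0)$ and $-\sqrt{TN}(\widehat\beta-\beta_0)/\log\lambda_N$ converge jointly to one and the same $\cn(0,18\theta_0)$ variable.
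\end{remark}

\section{Comparison with the Galerkin estimator}\label{sec:gal}

A simpler procedure is to treat the observed modes as a closed system. Let $\gamma=0$, let $s_0$ be known, and write $\vt=(\theta,\beta)$, $B=B_{s_0}$ and $M_\vt=\theta\Lambda+\beta PBP$. The Galerkin estimator $\widetilde\vt$ is a maximizer over $\R^2$ of
\[
-\int_0^T\ip{M_\vt X}{dX}-\tfrac12|M_\vt X|_T^2 .
\]
Theorem \ref{theo:CL} can fail for it.

\begin{prop}
Suppose that $QBP\ne0$ for infinitely many $N$. Then there are horizons $T_N\to\infty$ such that $|\Gamma(\widetilde\vt-\vt_0)|\to\infty$ in probability along these $N$.
\end{prop}

\begin{proof}
Fix such an $N$, and put $M=M_{\vt_0}$ and $L=L_{\vt_0}$. The first-order condition in the direction $\vt_0$ reads
\[
\ip{MX}{(M-M_{\widetilde\vt})X}_T=\int_0^T\ip{MX}{dX}+|MX|_T^2 .
\]
The covariance of $X(t)$ tends to $\frac12PL^{-1}P$ as $t\to\infty$. By It\^o's formula and Lemma \ref{lem:X}, the right side divided by $T$ tends in probability to
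\[
\tfrac12\tr\big(M(PL^{-1}P-M^{-1})M\big).
\]
For $f\in H^N$, the numbers $\ip{L^{-1}f}f$ and $\ip{M^{-1}f}f$ are the maxima of $2\ip fv-\ip{Lv}v$ over $D(A^{1/2})$ and over $H^N$. Hence $PL^{-1}P\ge M^{-1}$. Equality would force $L^{-1}f=M^{-1}f$ for all $f\in H^N$, and so $QBP=0$. The limit is therefore positive.

The left side is at most $C_N|\widetilde\vt-\vt_0|\,|X|_T^2$, and $|X|_T^2/T$ converges in probability to a constant. Thus there is $c_N>0$ with $\Pb(|\widetilde\vt-\vt_0|\ge c_N)\to1$ as $T\to\infty$. Since $|\Gamma z|\ge c\sqrt T|z|$, it suffices to take $T_N$ large enough.
\end{proof}

The hypothesis holds, for instance, for the regional operator on $(0,\pi)$ with $s_0>1/2$. Otherwise $f=\cos(k\,\cdot)$ would be an eigenfunction of $B$ for all large $k$. For $k$ divisible by $4$ we have $f(0)=f(\pi/2)=1$. Comparison with the integral over $\R$, however, gives $Bf(\pi/2)=k^{2s_0}+O(1)$ and $Bf(0+)=\frac12k^{2s_0}+O(1)$.

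\section{Concluding remarks}\label{sec:end}

We have shown that finitely many Fourier modes suffice to estimate efficiently all three dispersal parameters of the stochastic Dipierro--Valdinoci model. The way jumps behave at the boundary of the niche does not affect the asymptotic information. It does affect the likelihood, and ignoring the resulting coupling can produce a dominant bias over long horizons.

Some questions remain. In the non-diagonal case we have assumed that $\gamma$ is small and that $U_0$ is known, and in dimension one we need $s>1/2$. We have not studied the numerical evaluation of \eqref{lik}, which involves the semigroup of the hidden modes. It would also be useful to treat observations at discrete times.

\appendix

\section{Some useful results}\label{app:A}

We state the standard results used above.
\begin{itemize}
\item[(R1)] \emph{Gaussian moments} (Ref.~\refcite{Jan}). For Hilbert--Schmidt $\mathcal U$ and $\mathcal U'$, we have $\||\mathcal U\dot W|_T\|_{L^p}\le C_p\|\mathcal U\|_2$ and
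\[
\big\|\ip{\mathcal U\dot W}{\mathcal U'\dot W}_T-\tr(\mathcal U^*\mathcal U')\big\|_{L^p}\le C_p\|\mathcal U^*\mathcal U'\|_2 .
\]
If $\dot Z$ is centered Gaussian with bounded covariance $\cC$, then $\cK[Z]$ is linear in $\cK$, and $\|\cK[Z]-\tr(\cK\cC)\|_{L^p}\le C_p\|\cC\|\,\|\cK\|_2$.
\item[(R2)] \emph{Sobolev embedding.} Let $Y$ be a random field on a box of dimension at most three, with values in a separable Hilbert space. Suppose that $Y$ is smooth as a map into $L^p(\Omega)$, $p\ge2$, and that its derivatives of orders $0$ to $3$ have $L^p$ norm at most $b$. Then $Y$ has a $C^1$ version, and $\|\,\|Y\|_{C^1}\|_{L^p}\le C_pb$. This follows from Fubini's theorem and $W^{3,p}\subset C^1$.
\item[(R3)] \emph{Martingale central limit theorem} (Ref.~\refcite{Kut}, Chapter 1). If the terminal brackets of a sequence of vector It\^o integrals converge in probability to a deterministic matrix $\cI$, then the integrals converge in law to $\cn(0,\cI)$.
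\item[(R4)] \emph{H\'ajek--Le Cam theorem} (Ref.~\refcite{VW}, Section 3.11). Suppose that $\log(d\Pb_{N,v}/d\Pb_{N,0})=v\cdot S_N-\frac12v\cdot\cI v+o_{\Pb}(1)$ for each $v$, where $\cI>0$ and $S_N\to\cn(0,\cI)$ in law under $\Pb_{N,0}$. Then, for $\psi$ as in Theorem \ref{theo:CL} and any statistics $v_N^*$,
\[
\lim_{R\to\infty}\liminf_N\sup_{|v|\le R}\E_{N,v}\,\psi(v_N^*-v)\ge\int\psi\,d\cn(0,\cI^{-1}).
\]
\end{itemize}

\section{The three fractional Laplacians}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:forms}]
For (H1) we may assume that $f$ has mean zero. The spectral case follows from $\lambda^s|\log\lambda|^j\le C\lambda^{\bar s}$ for $\lambda\ge\lambda_1$. The regional case follows from c), since the derivatives in $s$ of the kernel are bounded by $C|x-y|^{-d-2\bar s}$ on $\cO\times\cO$.

For $\cB_s^{\rm Neu}$, fix $z\notin\overline\cO$, and put $\kappa(x)=|z-x|^{-d-2s}$ and $\delta(z)=\operatorname{dist}(z,\cO)$. The minimum over $b$ equals
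\[
V_s(z)=\frac{\int_\cO\int_\cO(f(x)-f(y))^2\kappa(x)\kappa(y)\,dx\,dy}{2\int_\cO\kappa(x)\,dx}.
\]
For $x\in\cO$ we have $|\log|z-x||\le C(1+|\log\delta(z)|)$. Therefore
\[
|\partial_s^jV_s(z)|\le C_j(1+|\log\delta(z)|)^j\,V_s(z).
\]
Let $F\in H^{\bar s}(\R^d)$ be the extension of $f$ given by c). Taking $b=F(z)$, we get $V_s(z)\le G(z):=\int_\cO(F(z)-F(x))^2\kappa(x)dx$.

Outside a large ball $U$ we have $G(z)\le C|f|^2|z|^{-d-2s}$, which is integrable against the logarithmic weight. Inside $U$, we apply H\"older's inequality for the measure $|z-x|^{-d}dx$, and then the fractional Sobolev embedding. For $q>1$ close to $1$, this gives
\[
\int_{U\setminus\cO}G^q\,dz\le C\int_U\int_\cO\frac{|F(z)-F(x)|^{2q}}{|z-x|^{d+2q(s+\eps/2)}}\,dx\,dz\le C\|F\|_{H^{\bar s}(\R^d)}^{2q}.
\]
Every power of $|\log\delta|$ is integrable on $U\setminus\cO$, because the boundary is Lipschitz. Hence $\int|\partial_s^jV_s|\,dz\le C|A^{\bar s/2}f|^2$, uniformly in $s$. These bounds also justify differentiation under the integral, and (H1) follows.

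Let $f$ be as in (H2). Taking $b=0$ in the definition of $\cB_s^{\rm Neu}$, we obtain
\[
\cB_s^{\rm reg}(f,f)\le\cB_s^{\rm Neu}(f,f)\le\|(-\Delta)^{s/2}f\|_{L^2(\R^d)}^2
=\cB_s^{\rm reg}(f,f)+c_{d,s}\int_\cO\int_{\R^d\setminus\cO}\frac{f(x)^2\,dz\,dx}{|z-x|^{d+2s}} .
\]
The last term is at most $C\delta^{-2s}|f|^2\le C\delta^{-2}|f|^2$, which proves (H2) for both forms.
\end{proof}

\end{document}
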